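# Solutions of vector optimization problems in Banach spaces with normal cones. A Weierstrass theorem without the domination property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heyde and Löhne call a set of efficient solutions a solution if it yields all minimal values and the infimum of the objective is attained on it. Their Weierstrass theorem derives existence from compactness and lower semicontinuity, by way of the domination property.

We consider objectives with values in a separable Banach space ordered by a closed normal cone. We assume only that the upper image is closed and that its decreasing sequences have lower bounds arbitrarily close to it. If the space contains no isomorphic copy of $\mathcal C[0,1]$, then a solution exists, and the infimum is already attained on the strictly efficient solutions. The domination property may fail. The restriction on the space is exact: every other separable Banach space carries such a problem, for a suitable cone, with no efficient solution.

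Under the classical Weierstrass assumptions, attainment on the strictly efficient solutions holds for normal cones in all weakly compactly generated spaces. It fails in $\ell_\infty$.

## 1 Introduction

A single efficient point says little about a vector optimization problem. Heyde and Löhne [14] therefore ask for a set of efficient solutions on which the infimum, taken in a complete lattice of sets, is attained. Their existence result [14, Theorem 6.2] concerns a lower semicontinuous function $f$ with values in the extended space $\mathbb R^q$ and a compact feasible set $A$. Its proof establishes the domination property, which says that every feasible value lies above a minimal one.

The extensions to infinite dimensional and set-valued objectives in [17, 13] retain compactness and follow the same route. The existence theory for efficient points replaces compactness by order completeness conditions; see [4, 20, 11]. These ask for exact lower bounds of chains and, imposed on the whole image, again give the domination property. The Weierstrass theorems in [9] concern solutions defined through scalar functions. For noncompact problems in finite dimensions we refer to [16, 18].

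The solution concept itself requires domination only up to an arbitrarily small error. We show that this tolerance can be moved into the hypotheses. Let the image space $Y$ be a separable Banach space with a closed normal cone $C$, and let the upper image $P=f[A]+C$ be closed. Suppose that every decreasing sequence in $P$ has lower bounds arbitrarily close to $P$. We prove that a solution exists if $Y$ contains no copy of $\mathcal C[0,1]$, and that this property characterizes such spaces. Within this setting, the hypothesis holds for problems having finite $\varepsilon$-infimizers for all $\varepsilon>0$. If $C$ has interior points, it also holds for convex problems with bounded image all of whose weighted sum problems are solvable. The domination property can fail in both classes, so no choice of topology reduces them to [14].

The conclusion is strengthened as well: the infimum is attained on the strictly efficient solutions, which are central to stability theory [3]. For weakly compact convex sets, efficiency implies strict efficiency if the cone has a bounded base, but not in general; see [7, 10]. No base is needed here. When exact lower bounds exist, we obtain the stronger conclusion in every weakly compactly generated space, including $\mathcal C[0,1]$.

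Our theorem contains [14, Theorem 6.2], and what it adds to the known theory is infinite dimensional. If order bounded decreasing sequences converge, as in $L^p$ with $p<\infty$, existence follows from classical arguments and the new part is strict efficiency. In spaces such as $c$, existence itself is, to our knowledge, new.

Section 2 fixes the concepts and the hypotheses. Section 3 isolates the obstruction to strict efficiency and excludes it when exact lower bounds exist. Section 4 treats approximate lower bounds by means of transfinite chains. The existence theorem and its applications are in Section 5, its sharpness is shown in Section 6, and Section 7 describes all mild solutions.

## 2 Solution concepts and lower bounds

Let $Y\ne\{0\}$ be a real Banach space, ordered by a closed convex cone $C$. We always assume that $C$ is *normal*, that is, there is some $\gamma\ge1$ with
$$0\le y\le z\quad\Longrightarrow\quad\|y\|\le\gamma\|z\|.$$
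Examples are all closed convex pointed cones in $\mathbb R^q$ and the positive cones of Banach lattices. The dual cone is denoted by $C^+$.

For $f:X\to Y\cup\{\pm\infty\}$ and $\emptyset\neq A\subseteq X$ we study the problem
$$\text{minimize } f \text{ over } A.\tag{1}$$
If $f$ takes the value $-\infty$ on $A$, or equals $+\infty$ on all of $A$, a solution exists trivially. These two cases are excluded throughout. We write $f[U]$ for the set of finite values of $f$ on $U\subseteq A$, and we put
$$S:=f[A],\qquad P:=S+C.$$
A point $x\in A$ is *efficient* if $f(x)$ belongs to the set $\operatorname{Min}S$ of minimal elements of $S$. These points form the set $\operatorname{Eff}(f,A)$. The *domination property* means $S\subseteq\operatorname{Min}S+C$.

**Definition 2.1** ([14]). The infimum is *attained* in $U\subseteq A$ if $\operatorname{cl}(f[U]+C)=\operatorname{cl}P$. A subset $U$ of $\operatorname{Eff}(f,A)$ in which the infimum is attained is a *mild solution*. It is a *solution* if, in addition, $f[U]=\operatorname{Min}S$.

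This is the formulation in the lattice of closed upper sets. In the setting of [14] it agrees with the formulation by self-infimal sets, by [14, Theorem 3.1]. If a mild solution exists, then $\operatorname{Eff}(f,A)$ is a solution.

The violation of an inequality is measured by
$$\varphi(y):=\operatorname{dist}(y,-C)=\inf\{\|b\|\mid y\le b\}.$$
This function is sublinear, increasing and 1-Lipschitz, and it vanishes exactly on $-C$. For nonempty $B\subseteq Y$,
$$y\in\operatorname{cl}(B+C)\iff\inf_{z\in B}\varphi(z-y)=0.\tag{2}$$
If $y\le b$ and $-y\le b'$, then $0\le y+b'\le b+b'$. Hence normality gives
$$\|y\|\le(\gamma+1)\bigl(\varphi(y)+\varphi(-y)\bigr).\tag{3}$$

**Definition 2.2** (see [3]). A point $\bar x\in A$ with $f(\bar x)\in Y$ is *strictly efficient* if every sequence $(s_n)$ in $S$ with $\varphi(s_n-f(\bar x))\to0$ converges to $f(\bar x)$. These points form the set $\operatorname{SEff}(f,A)$.

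Constant sequences show that strictly efficient points are efficient. The following conditions will take the place of compactness.

**Definition 2.3.** The set $P$ *has lower bounds* if every decreasing sequence in $P$ has a lower bound in $P$. It *has approximate lower bounds* if, for every decreasing sequence $(y_n)$ in $P$ and every $\varepsilon>0$, there are $p\in P$ and $b\in Y$ with
$$\|b\|<\varepsilon\qquad\text{and}\qquad p\le y_n+b\ \text{ for all } n.$$

Suppose now that $X$ is a topological space. As in [14], $f$ is *epi-closed* if $\{(x,y)\in X\times Y\mid f(x)\le y\}$ is closed. It is *weakly level closed* if $\{x\mid f(x)\le y\}$ is closed for every $y\in Y$.

**Proposition 2.4.** *Let $A$ be countably compact. Assume that $f$ is epi-closed, or that $f$ is weakly level closed and $C-C=Y$. Then $P$ is closed and has lower bounds.*

*Proof.* In both cases $f$ is weakly level closed. If $(y_n)$ decreases in $P$, the sets $\{x\in A\mid f(x)\le y_n\}$ are nonempty, closed in $A$ and decreasing. The value at a common point is a lower bound in $P$.

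Now let $y_n\in P$ and $y_n\to y$. If $f$ is epi-closed, choose $x_n\in A$ with $f(x_n)\le y_n$. A cluster point $x\in A$ of $(x_n)$ satisfies $f(x)\le y$, so $y\in P$.

If $C-C=Y$, the Krein–Šmulian theorem [2] provides $M>0$ such that each $v\in Y$ lies below some $c\in C$ with $\|c\|\le M\|v\|$. Passing to a subsequence, we get $y_n\le y+c_n$ with $c_n\in C$ and $\sum_n\|c_n\|<\infty$. The points $y+\sum_{k\ge n}c_k$ lie in $P$, decrease and converge to $y$. They have a lower bound $p\in P$. Then $p\le y$, and so $y\in P$. □

## 3 Slices of the upper image

In this section we adapt the idea of dentability to the ordering. For $p\in P$ and $\delta>0$ consider the *slice*
$$P(p,\delta):=\{p'\in P\mid\varphi(p'-p)<\delta\}.$$
Since $\varphi$ is subadditive, the slices form a base of a topology $\tau$ on $P$, and those centered at $p$ form a neighborhood base at $p$. For the same reason the sets
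$$\{p\in P\mid\varphi(y-p)>t\}\qquad(y\in Y,\ t\in\mathbb R)\tag{4}$$
are $\tau$-open. Unqualified topological terms refer to the norm.

We call a sequence of slices $P(p_n,\delta_n)$ *nested* if $\delta_n\le2^{-n}$ and $P(p_{n+1},2\delta_{n+1})\subseteq P(p_n,\delta_n)$ for all $n$. For a nested sequence and $p\in P$,
$$\varphi(p-p_m)\to0\quad\Longrightarrow\quad p\in\bigcap_nP(p_n,\delta_n).\tag{5}$$
Indeed, $\varphi(p_m-p_{n+1})<\delta_{n+1}$ for $m>n$, whence $\varphi(p-p_{n+1})\le\delta_{n+1}$.

**Lemma 3.1.** *Let $P$ be closed, $p_n\in P$, $p_{n+1}\le p_n+b_n$ and $\sum_n\|b_n\|<\infty$. Then $z_n:=p_n+\sum_{k\ge n}b_k$ is a decreasing sequence in $P$.*

*Proof.* We have $z_n-z_{n+1}=p_n+b_n-p_{n+1}\in C$. For $m\ge n$ it follows that $\varphi(p_m-z_n)\le\varphi(p_m-z_m)$, and the right-hand side tends to zero. By (2), $z_n\in P$. □

The obstruction to strict efficiency is a region in which a fixed gain is always available at an arbitrarily small loss.

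**Definition 3.2.** Let $\eta>0$. A nonempty $\tau$-open set $G\subseteq P$ is *$\eta$-rough* if for all $p\in G$ and $\delta>0$ there is $p'\in P(p,\delta)$ with $\varphi(p-p')>\eta$. It is *rough* if it is $\eta$-rough for some $\eta>0$.

**Proposition 3.3.** *If $P$ is closed and has no rough subset, then $\operatorname{SEff}(f,A)$ is a mild solution of (1).*

*Proof.* Let $G$ be nonempty and $\tau$-open, and let $\eta>0$. There are $p\in G$ and $\delta>0$ such that $\varphi(p-p')\le\eta$ for all $p'\in P(p,\delta)$. This remains true when $\delta$ is decreased. By (3), the slice has diameter at most $2(\gamma+1)(\eta+\delta)$.

Repeating this step, we find in any given slice a nested sequence $P(p_n,\delta_n)$ whose diameters tend to zero. The centers converge to some $\bar p\in P$, which lies in all these slices by (5). Hence the diameter of $P(\bar p,\delta)$ tends to zero with $\delta$. Choose $\bar x\in A$ with $f(\bar x)\le\bar p$. Then $f(\bar x)$ belongs to every $P(\bar p,\delta)$. Thus $f(\bar x)=\bar p$, and $\bar x$ is strictly efficient.

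So every slice meets $f[\operatorname{SEff}(f,A)]$, and the assertion follows from (2). □

Recall that a Banach space is *weakly compactly generated* if a countable union of weakly compact sets is dense in it. Separable spaces and reflexive spaces are examples. The first half of the next proof is a category argument modeled on that of Namioka and Asplund [21].

**Proposition 3.4.** *Let $P$ be closed and have lower bounds, and let $S$ lie in a weakly compactly generated subspace of $Y$. Then $P$ has no rough subset.*

*Proof.* Suppose that $G$ is $\eta$-rough and put $\varepsilon:=\eta/5$. There are weakly compact sets $K_k$ such that the sets $D_k:=\{p\in P\mid\operatorname{dist}(p,K_k)<\varepsilon\}$ cover $S$.

We claim that some $D_k$ is $\tau$-dense in a nonempty $\tau$-open set $G'\subseteq G$. Otherwise there is a nested sequence of slices in $G$ with $P(p_n,\delta_n)\cap D_n=\emptyset$ for all $n$. Choose $b_n$ with $p_{n+1}\le p_n+b_n$ and $\|b_n\|<\delta_n$. The sequence $(z_n)$ of Lemma 3.1 has a lower bound in $P$, hence also a lower bound $s\in S$. We get $\varphi(s-p_m)\le\|z_m-p_m\|\to0$. By (5), $s$ lies in none of the sets $D_n$. This contradiction proves the claim.

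Fix such $k$ and $G'$. Take $u_1\in D_k\cap G'$ and put $G_1:=G'\cap P(u_1,\varepsilon)$. Given $u_n\in G_n$, the set $\{p\in G_n\mid\varphi(u_n-p)>\eta\}$ is nonempty by roughness and $\tau$-open by (4). Choose $u_{n+1}\in D_k$ in this set and put $G_{n+1}:=G_n\cap P(u_{n+1},\varepsilon)$. Then
$$\varphi(u_n-u_{n+1})>\eta\qquad\text{and}\qquad\varphi(u_m-u_n)<\varepsilon\quad(m\ge n).$$

Choose $v_n\in K_k$ with $\|u_n-v_n\|<\varepsilon$. A weak cluster point of $(v_n)$ belongs to the closed convex hull of every tail. So, for some $N$, a convex combination of $v_1,\dots,v_N$ and a convex combination of $v_{N+1},v_{N+2},\dots$ have distance less than $\varepsilon$. The corresponding combinations $a$ and $a'$ of the points $u_n$ satisfy $\|a-a'\|<3\varepsilon$. As $\varphi$ is sublinear,
$$\eta<\varphi(u_N-u_{N+1})\le\varphi(u_N-a)+\|a-a'\|+\varphi(a'-u_{N+1})<5\varepsilon=\eta,$$
a contradiction. □

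## 4 Long chains

An approximate lower bound need not lie in all slices of a nested sequence, so the category argument is no longer available. We show instead that a descent in a rough set can be continued through any countable ordinal, and that this restricts the space $Y$.

Fix $\theta>0$ and write
$$z\ll y\quad:\Longleftrightarrow\quad z\le y\ \text{ and }\ \varphi(y-z)\ge\theta.$$
This relation is closed and invariant under translations, and $z'\le z\ll y\le y'$ implies $z'\ll y'$.

**Definition 4.1.** Let $\alpha$ be an ordinal. A *$\theta$-chain of length $\alpha$* from $y_0$ to $y_\alpha$ is a family $(y_\beta)_{\beta\le\alpha}$ in $Y$ with $y_{\beta'}\ll y_\beta$ whenever $\beta<\beta'$.

If one chain ends where another begins, they can be joined, and their lengths add.

**Proposition 4.2.** *Let $P$ be closed and have approximate lower bounds. If $P$ has a $2\theta$-rough subset $G$, then $Y$ contains $\theta$-chains of every countable length.*

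*Proof.* We prove the following statement by induction on the countable ordinal $\alpha$.

> For all $p\in G$ and $\varepsilon>0$ there is a $\theta$-chain of length $\alpha$ from a point $p+b$ with $\|b\|<\varepsilon$ to a point of $G$.

We may always decrease $\varepsilon$ so that $\varepsilon\le\theta$ and $P(p,\varepsilon)\subseteq G$. It then suffices to end in $P$, because the end point lies below $p+b$.

The case $\alpha=0$ is trivial. For $\alpha=1$, roughness gives $p'\in P$ and $b\in Y$ with $\|b\|<\varepsilon$, $p'\le p+b$ and $\varphi(p-p')>2\theta$. Thus $p'\ll p+b$.

To pass from $\alpha$ to $\alpha+1$, take a chain of length $\alpha$ from $p+b_0$ to some $p_1\in G$, and a chain of length one from $p_1+b_1$ to a point of $G$, where $\|b_0\|,\|b_1\|<\varepsilon/2$. Translate the first chain by $b_1$ and join the two.

Let $\alpha$ be a limit ordinal. Write $\alpha=\alpha_0+\alpha_1+\cdots$ with $0<\alpha_n<\alpha$. Starting with $p_0:=p$, choose successively a chain of length $\alpha_n$ from $p_n+b_n$ to a point $p_{n+1}\in G$, where $\|b_n\|<2^{-n-2}\varepsilon$. Put
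$$r_n:=\sum_{k\ge n}b_k,\qquad z_n:=p_n+r_n.$$
After translation by $r_{n+1}$, the $n$-th chain runs from $z_n$ to $z_{n+1}$. These chains therefore join to a family $(y_\beta)_{\beta<\alpha}$.

By Lemma 3.1, $(z_n)$ decreases in $P$. So there are $\bar p\in P$ and $b\in Y$ with $\|b\|<\varepsilon/2$ and $\bar p\le z_n+b$ for all $n$. For each $\beta<\alpha$ we have $z_n\ll y_\beta$ for large $n$, hence $\bar p\ll y_\beta+b$. The points $y_\beta+b$, followed by $\bar p$, form a chain of length $\alpha$. It starts at $p+r_0+b$, and $\|r_0+b\|<\varepsilon$. □

We need three known results.

* (K) *Kunen–Martin theorem* [15, Theorem 31.1]. An analytic well-founded relation on a Polish space has countable rank.
* (M) *Milutin's theorem* [1]. If $K$ is an uncountable compact metric space, then $\mathcal C(K)$ is isomorphic to $\mathcal C[0,1]$.
* (R) *Rosenthal's theorem* [23]. If $T:\mathcal C[0,1]\to Y$ is a bounded linear operator and $T^*(Y^*)$ is not separable, then $T$ is an isomorphism on some subspace isomorphic to $\mathcal C[0,1]$.

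The method of deducing universality from an unbounded ordinal index is due to Bourgain [5].

**Proposition 4.3.** *If $Y$ is separable and contains $\theta$-chains of every countable length, then $Y$ has a subspace isomorphic to $\mathcal C[0,1]$.*

*Proof.* (i) We first construct a chain indexed by the dyadic rationals. Let $Z$ consist of all tuples $u=(u_0,\dots,u_{2^n})$, $n\ge0$, with $u_{i+1}\ll u_i$ for all $i$. It is a closed subset of the topological sum of the spaces $Y^{2^n+1}$, so it is Polish. Write $v\prec u$ if $v\in Z$ arises from $u\in Z$ by inserting one entry between any two consecutive entries. This relation is closed.

Suppose that $\prec$ is well-founded, with rank function $\rho(u)=\sup\{\rho(v)+1\mid v\prec u\}$. By (K) there is a countable ordinal $\xi$ with $\rho<\xi$ on $Z$. Take a $\theta$-chain $(y_\beta)$ of length $\omega^\xi$. For indices $\beta_0,\dots,\beta_{2^n}\le\omega^\xi$ we claim that
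$$\beta_i+\omega^\zeta\le\beta_{i+1}\ \text{ for all } i\quad\Longrightarrow\quad\rho(y_{\beta_0},\dots,y_{\beta_{2^n}})\ge\zeta.$$
This follows by induction on $\zeta$. Given $\zeta'<\zeta$, insert the indices $\beta_i+\omega^{\zeta'}$. Since $\omega^{\zeta'}+\omega^{\zeta'}\le\omega^\zeta$, the new indices satisfy the hypothesis for $\zeta'$. So the original tuple has rank greater than $\zeta'$, which proves the claim. In particular $\rho(y_0,y_{\omega^\xi})\ge\xi$, a contradiction.

Hence there is an infinite sequence $u^0\succ u^1\succ\cdots$. The first two entries of $u^0$ and all entries inserted between them form a family $(a_t)$, indexed by the dyadic rationals in $[0,1]$, with $a_{t'}\ll a_t$ for $t<t'$.

(ii) Let $\Delta=\{0,1\}^{\mathbb N}$, and let $\Delta_{n,i}$, $0\le i<2^n$, be its cylinders of level $n$ in lexicographic order. The formula
$$T\mathbf 1_{\Delta_{n,i}}:=a_{i2^{-n}}-a_{(i+1)2^{-n}}$$
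is compatible with splitting a cylinder. It defines a positive linear map on the locally constant functions. If $|g|\le1$, then $0\le T(\mathbf 1+g)\le2T\mathbf 1$, so $\|Tg\|\le(2\gamma+1)\|T\mathbf 1\|$. Thus $T$ extends to a bounded positive operator from $\mathcal C(\Delta)$ to $Y$.

By the Hahn–Banach theorem, $\varphi(y)=\max\{w(y)\mid w\in C^+,\ \|w\|\le1\}$. Fix $d\in\Delta$ and let $U_n$ be the cylinder of level $n$ containing $d$. Since $\varphi(T\mathbf 1_{U_n})\ge\theta$, the weak\* compact sets
$$\{w\in C^+\mid\|w\|\le1,\ w(T\mathbf 1_{U_n})\ge\theta\}$$
are nonempty. They decrease, so they have a common element $w$. The measure $T^*w$ has mass at least $\theta$ at $d$.

Thus every point of $\Delta$ is an atom of some measure in $T^*(Y^*)$. The members of a norm separable set of measures have only countably many atoms altogether. So $T^*(Y^*)$ is not separable, and (M) and (R) complete the proof. □

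## 5 The existence theorem

We can now state the main result. Recall that $C$ is closed and normal. It need not have interior points.

**Theorem 5.1.** *Let $P=f[A]+C$ be closed, and assume one of the following conditions.*

*(i) $P$ has approximate lower bounds, and $Y$ is separable and has no subspace isomorphic to $\mathcal C[0,1]$.*

*(ii) $P$ has lower bounds, and $f[A]$ lies in a weakly compactly generated subspace of $Y$.*

*Then $\operatorname{SEff}(f,A)$ is a mild solution of (1). In particular, $\operatorname{Eff}(f,A)$ is a solution.*

*Proof.* There is no rough subset of $P$. This follows from Propositions 4.2 and 4.3 in case (i), and from Proposition 3.4 in case (ii). Apply Proposition 3.3. □

Every Banach space with separable dual is admissible in (i). Case (ii) and Proposition 2.4 yield the following statement, which contains [14, Theorem 6.2].

**Corollary 5.2.** *Let $Y$ be weakly compactly generated and $A$ countably compact. Let $f$ be epi-closed, or let $f$ be weakly level closed and $C-C=Y$. Then (1) has a solution, and the infimum is attained in $\operatorname{SEff}(f,A)$.*

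We turn to two applications of (i), in which $A$ carries no topology. Fix $e\in C$. A set $U\subseteq A$ is called an *$\varepsilon$-infimizer* if $P+\varepsilon e\subseteq f[U]+C$; compare [19] for the convex version.

**Corollary 5.3.** *Let $Y$ be separable with no subspace isomorphic to $\mathcal C[0,1]$, and let $P$ be closed. If there is a finite $\varepsilon$-infimizer for every $\varepsilon>0$, then the conclusions of Theorem 5.1 hold.*

*Proof.* Let $(y_n)$ decrease in $P$ and let $U$ be a finite $\varepsilon$-infimizer. Some $x\in U$ satisfies $f(x)\le y_n+\varepsilon e$ for infinitely many $n$, hence for all $n$. So $P$ has approximate lower bounds. □

The second application uses *Simons' inequality* [24]. Let $(g_k)$ be a uniformly bounded sequence of real functions on a nonempty set $S$. Suppose that $\sum_k\lambda_kg_k$ attains its infimum whenever $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. Then
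$$\inf_{s\in S}\liminf_kg_k(s)\le\sup\Bigl\{\inf_Sg\ \Big|\ g\in\operatorname{conv}\{g_k\mid k\in\mathbb N\}\Bigr\}.\tag{6}$$
We use it as in Godefroy's proof of the separable James theorem [12]. Other one-sided forms of James' theorem are given in [6].

**Corollary 5.4.** *Let $Y$ be separable with no subspace isomorphic to $\mathcal C[0,1]$, and let $\operatorname{int}C\ne\emptyset$. Let $f[A]$ be bounded and let $P$ be closed and convex. If every $w\in C^+$ attains its minimum on $f[A]$, then the conclusions of Theorem 5.1 hold.*

*Proof.* Take $e\in\operatorname{int}C$. The set $W:=\{w\in C^+\mid w(e)=1\}$ is convex, weak\* compact and weak\* metrizable, and it determines the ordering. Put $\sigma(w):=\min_Sw=\min_Pw$.

Let $(y_n)$ decrease in $P$. The function $u(w):=\lim_nw(y_n)$ is finite and affine on $W$, and $u\ge\sigma$. Given $\varepsilon>0$, we must find $p\in P$ with $w(p)\le u(w)+\varepsilon$ for all $w\in W$, since this means $p\le y_n+\varepsilon e$ for all $n$.

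Suppose there is no such $p$, and let $(p_j)$ be dense in $P$. For each $k$, the convex set
$$\{(w(p_j)-u(w))_{j\le k}\mid w\in W\}\subseteq\mathbb R^k$$
meets $(\varepsilon,\infty)^k$. Otherwise separation would give a convex combination $p$ of $p_1,\dots,p_k$ with $w(p)-u(w)\le\varepsilon$ on $W$. So there are $w_k\in W$ with $u(w_k)<w_k(p_j)-\varepsilon$ for $j\le k$.

Along a subsequence, $w_k\to\bar w\in W$ in the weak\* topology. Then $\limsup_ku(w_k)\le\bar w(p_j)-\varepsilon$ for every $j$. After dropping finitely many terms, we have $u(w_k)\le\sigma(\bar w)-\varepsilon/2$ for all $k$. Every finite convex combination $w$ of the $w_k$ therefore satisfies
$$\sigma(w)\le u(w)\le\sigma(\bar w)-\varepsilon/2.$$
Infinite convex combinations of the $w_k$ belong to $C^+$, so (6) applies to $g_k=w_k|_S$. It gives $\sigma(\bar w)\le\sigma(\bar w)-\varepsilon/2$, a contradiction. □

Neither corollary can be obtained through the domination property.

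**Example 5.5.** Let $c$ be the space of convergent sequences, and order $Y=\mathbb R^2\times c$ componentwise. The dual of $Y$ is separable. Put
$$A:=\{(\lambda,t,z)\in[0,1]^2\times c\mid 0\le z\le\mathbf 1,\ \ z_k\ge\lambda-kt\text{ for odd }k\},$$
$$f(\lambda,t,z):=(t^2,\,-\lambda-t,\,z).$$
The image is bounded. A point $(a,b,z)$ belongs to $P$ if and only if some $(\lambda,t)\in[0,1]^2$ satisfies
$$a\ge t^2,\qquad b\ge-\lambda-t,\qquad z\ge0,\qquad z_k\ge\lambda-kt\ \text{ for odd }k.$$
So $P$ is closed and convex.

For $t>0$ there is a least feasible $z$, say $z(\lambda,t)$. Its odd entries are $(\lambda-kt)^+$, its even entries vanish, and its support is finite. For $0<\varepsilon\le1$, the values $f(\lambda,t,z(\lambda,t))$ with $t\ge\varepsilon$ form a compact set. Replacing $t$ by $\max\{t,\varepsilon\}$ and then $z$ by the least feasible choice raises no component of $f$ by more than $\varepsilon$. Hence finite $2\varepsilon$-infimizers exist for $e=(1,1,\mathbf 1)$.

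A weighted sum has the form
$$\alpha t^2-\beta(\lambda+t)+\sum_k\nu_kz_k+\nu_\infty\lim_kz_k$$
with nonnegative, summable coefficients. If $\beta=0$, it is minimal at the origin. If $\beta>0$, it is bounded below by the continuous function
$$\psi(\lambda,t):=\alpha t^2-\beta(\lambda+t)+\sum_{k\text{ odd}}\nu_k(\lambda-kt)^+,$$
with equality for $t>0$ and $z=z(\lambda,t)$. Since $\psi(\lambda,t)<\psi(\lambda,0)$ for small $t>0$, every minimizer of $\psi$ on $[0,1]^2$ has $t>0$. So all weighted sums attain their minimum, and both corollaries apply.

Now let $f(\lambda,t,z)\le f(1,0,\mathbf 1)$. Then $t=0$, $\lambda=1$ and $z_k=1$ for odd $k$. Since $z$ converges, some even entry is positive, and this entry can be lowered. Thus no minimal value lies below $f(1,0,\mathbf 1)$. By [14, Proposition 5.15], no topology makes $A$ compact and all level sets of $f$ closed.

## 6 The role of the image space

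In this section we show that the assumptions on $Y$ and $C$ cannot be omitted. All examples come from one family of functions on the circle $\mathbb T=\mathbb R/\mathbb Z$. Let $u_t(s)\in[0,1)$ be the fractional part of $t-s$. This expression is lower semicontinuous in $(t,s)$, and
$$u_{t+\delta}\le u_t+\delta\mathbf 1\qquad(\delta\ge0).\tag{7}$$

**Example 6.1.** Let $Y=\mathcal C(\mathbb T)$ with the pointwise ordering and $e=\mathbf 1$. Let $f$ be the identity map on
$$A=P_0:=\{y\in Y\mid y\ge u_t\text{ for some }t\in\mathbb T\}.$$
The upper image is $P_0$. It is closed, by compactness of $\mathbb T$ and lower semicontinuity.

Let $\delta=1/N$ with $N\ge3$. Define $v_t$ to equal $u_t$ outside $(t-\delta,t]$ and to rise linearly from $\delta$ to $1$ on $[t-\delta,t]$. Then $v_t$ is continuous and $u_t\le v_t\le\mathbf 1$. For $r\in[t-2\delta,t-\delta]$ we have
$$v_t\le u_r+2\delta\mathbf 1.$$
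Outside $(t-\delta,t]$ this follows from (7), and on that interval $u_r\ge1-2\delta$. So $\{v_{j\delta}\mid1\le j\le N\}$ is a finite $2\delta$-infimizer.

Nevertheless, there is no efficient solution. If $y\ge u_t$ is continuous, then $y(t)\ge1$, because $u_t(s)\to1$ as $s\downarrow t$. On a short open interval to the left of $t$ we therefore have $y>u_t+1/2$. Subtracting a small piecewise linear bump there gives a smaller element of $P_0$.

The same arguments apply to $P_0\cap H^1(\mathbb T)$ in the Sobolev space $H^1(\mathbb T)$. This is a separable Hilbert space whose positive cone is closed and pointed. Hence normality cannot be dropped from Theorem 5.1(i).

**Theorem 6.2.** *For a separable Banach space $Y\neq\{0\}$ the following statements are equivalent.*

*(i) $Y$ has no subspace isomorphic to $\mathcal C[0,1]$.*

*(ii) For every closed normal cone and every problem (1) whose upper image is closed and has approximate lower bounds, $\operatorname{SEff}(f,A)$ is a mild solution.*

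*(iii) For every closed normal cone with an interior point $e$, every problem (1) with closed upper image and with finite $\varepsilon$-infimizers for all $\varepsilon>0$ has an efficient solution.*

*Proof.* Theorem 5.1 gives (i) ⇒ (ii), and the proof of Corollary 5.3 gives (ii) ⇒ (iii).

Suppose that (i) fails. By a theorem of Pełczyński [22], a separable Banach space containing a copy of $\mathcal C[0,1]$ contains a complemented copy. Using (M), we may assume $Y=\mathcal C(\mathbb T)\times E$ for a Banach space $E$. The cone
$$C:=\{(g,z)\mid g\ge\|z\|\mathbf 1\}$$
is closed and convex, and $e=(\mathbf 1,0)$ is an interior point. It is normal, since $0\le(g,z)\le(g',z')$ implies $\|z\|\mathbf 1\le g\le g'$.

Let $f$ be the identity map on $A=P_0\times\{0\}$. The upper image $\{(g,z)\mid g-\|z\|\mathbf 1\in P_0\}$ is closed. The ordering on $\mathcal C(\mathbb T)\times\{0\}$ is the pointwise one. By Example 6.1, finite $\varepsilon$-infimizers exist for all $\varepsilon>0$, but no efficient solution does. So (iii) fails. □

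Theorem 5.1(ii) and Corollary 5.2 do not extend to all Banach spaces either.

**Example 6.3.** Let $D$ be a countable dense subset of $\mathbb T$, and let $Y=\ell_\infty(D)$ with the pointwise ordering. The function $f(t):=u_t|_D$ is epi-closed on the compact set $A=\mathbb T$. For $0<\delta<1$, inequality (7) and evaluation at a point of $D\cap(t,t+\delta)$ give
$$\varphi(f(t+\delta)-f(t))\le\delta,\qquad\|f(t+\delta)-f(t)\|\ge1-\delta.$$
Hence no point is strictly efficient.

## 7 Mild solutions

In $\mathbb R^q$, and for a closed upper image, mild solutions are described by the density of their values in $\operatorname{Min}f[A]$; see [14, Theorems 7.6 and 7.8]. The necessity part of that description depends on finite dimension. In Banach spaces the strictly efficient values take over this role.

**Theorem 7.1.** *Under the assumptions of Theorem 5.1, a set $U\subseteq\operatorname{Eff}(f,A)$ is a mild solution if and only if*
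$$f[\operatorname{SEff}(f,A)]\subseteq\operatorname{cl}f[U].$$

*Proof.* Let $U$ be a mild solution and let $\bar x$ be strictly efficient. By (2) there are $x_n\in U$ with $\varphi(f(x_n)-f(\bar x))\to0$. Hence $f(x_n)\to f(\bar x)$. Conversely, the inclusion and Theorem 5.1 give
$$P=\operatorname{cl}\bigl(f[\operatorname{SEff}(f,A)]+C\bigr)\subseteq\operatorname{cl}(f[U]+C)\subseteq P.\qquad\square$$

One cannot replace $\operatorname{SEff}$ by $\operatorname{Eff}$ in the displayed condition, even under the assumptions of Corollary 5.2.

**Example 7.2.** Let $Y=\ell_2$ with its natural ordering and unit vectors $e_n$. Let $f$ be the identity map on the weakly compact set $A=\{0\}\cup\{e_1/n-e_n\mid n\ge2\}$. All points are efficient. The set $A\setminus\{0\}$ is a mild solution, although $0$ is not in its closure.

## 8 Final remarks

Attainment of the infimum has an existence theory that reaches further than the domination property. For separable spaces with normal cones, Theorem 6.2 determines exactly the spaces in which approximate lower bounds always suffice.

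The set in Example 6.1 is not convex. We do not know whether Corollary 5.4 remains true in $\mathcal C[0,1]$.
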